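# Robust Linear Dimensionality Reduction for Gaussian Hypothesis Testing: Polynomial Time in Every Dimension for Covariance-Aligned Ellipsoids

Claude

*Autonomous unpublished manuscript*

***Abstract*— Given two Gaussian hypotheses on $\mathbb R^n$ with uncertain parameters, we seek the linear map to $\mathbb R^p$ that maximizes the worst-case Kullback-Leibler (KL) distance between the projected distributions. For known covariances, and means in ellipsoids shaped by those covariances, Bajović, Sinopoli and Xavier found the global optimum when $p=1$ and proposed a greedy heuristic for $p>1$. We solve their problem for every $p$, to accuracy $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$. The exponent does not depend on $p$, and the covariance under the alternative hypothesis may also drift in a KL ball. When both covariances drift in regions aligned with the nominal distributions, we reduce generic instances to a search over $p$ angles. For $p=1$ we remove the alignment assumption: a scalar search over convex programs handles any compact convex region for the means, with matrix intervals for both covariances. In contrast, for $p=2$ the problem is NP-hard when one mean ranges over a simplex.**

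## I. Introduction

A detector that works on a few linear features of its data should use features that keep the two hypotheses far apart. By Stein's lemma, the KL distance between the projected distributions is a natural measure of their separation. When the parameters are known only up to a confidence region, one maximizes the smallest KL distance over that region. This is the robust linear dimensionality reduction (RLDR) problem of Bajović, Sinopoli and Xavier [1].

Reference [1] solves RLDR globally under three restrictions. The target dimension is $p=1$, both covariances are known, and each mean lies in an ellipsoid shaped by its own covariance. For $p>1$ it builds the map greedily, without a guarantee. The later paper [2] adds the Chernoff distance and proves that sensor selection is NP-hard, but its global solution has the same restrictions. Kim, Magnani and Boyd [3] allow general convex regions, for the Fisher criterion and one feature. Without uncertainty, eigenvectors are optimal when the means are equal [4], and Chen and Kortje [5] give two constructions for unequal means that are not optimal in general. We know of no published global method for RLDR with $p>1$.

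**Contributions.** Our main result, Theorem 4, solves the problem of [1] in polynomial time with $p$ as part of the input. It also lets the covariance under $H_1$ drift in a KL ball, while the covariance under $H_0$ stays known. The key step shows that, after the inner minimization is dualized, an optimal subspace is specified by a bounded number of scalars and indices, however large $n$ and $p$ are.

Three further results address the other restrictions. Theorem 3 lets all four parameters drift in aligned regions, defined below, and reduces generic instances to $p$ angles. Theorem 9 solves the case $p=1$ for arbitrary compact convex mean regions and matrix intervals for the covariances. Theorem 10 shows that arbitrary convex mean regions make the problem NP-hard already for $p=2$.

We use several classical tools: rational Krylov subspaces [7], secular equations [8], Newman's rational approximation [9], and real algebraic algorithms in fixed dimension [10].

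**Paper organization.** Section II defines the uncertainty models. Section III gives the reduction to angles, and section IV gives the polynomial-time solution. Section V treats general convex regions, and section VI concludes. The longer proofs are collected in an appendix.

## II. Linear dimensionality reduction: models of uncertainty

Under hypothesis $H_i$, $i=0,1$, the data vector is $x\sim\mathcal N(\tilde m_i,\tilde S_i)$ with $\tilde S_i\succ0$. The four parameters lie in a nonempty compact set $\mathcal U$. The detector sees $E^\top x$, where $E$ has full column rank. The quantity

$$F(V)=\min_{\mathcal U}\ 2D_{\rm KL}\big(\mathcal N(E^\top\tilde m_1,E^\top\tilde S_1E)\,\|\,\mathcal N(E^\top\tilde m_0,E^\top\tilde S_0E)\big)$$

depends only on the range $V$ of $E$. For $1\le p<n$, the RLDR problem is

$$\begin{array}{ll}\text{maximize}&F(V)\\ \text{subject to}&\dim V=p.\end{array}\tag{1}$$

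We denote its value by $F_p^\star$. By data processing, enlarging $V$ cannot decrease $F$, so the constraint may be relaxed to $\dim V\le p$. Throughout, $\phi(t)=t-\log t-1$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Aligned regions.** Given nominal parameters $(m_i,S_i)$, let

$$\tilde m_i=m_i+S_i^{1/2}\delta_i,\qquad \tilde S_i=S_i^{1/2}\Delta_iS_i^{1/2},\qquad(\delta_i,\Delta_i)\in\mathcal K_i,$$

where each $\mathcal K_i$ is a compact set of pairs with $\Delta_i\succ0$. We call the regions *aligned* if each $\mathcal K_i$ is closed under

$$(\delta,\Delta)\mapsto\big(C^\top\delta,\ I+C^\top(\Delta-I)C\big),\qquad\|C\|\le1.\tag{2}$$

Examples are a ball $\|\delta\|\le r$ combined with an interval $\alpha I\preceq\Delta\preceq\beta I$, where $0<\alpha\le1\le\beta$, or with a Frobenius ball $\|\Delta-I\|_F\le r'<1$. By data processing, KL balls around $\mathcal N(0,I)$ are also examples; such tolerances are used, for instance, in [6]. Our main case is

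$$\|\delta_0\|\le r_0,\qquad\|\delta_1\|\le r_1,\qquad\Delta_0=I,\qquad\operatorname{tr}\phi(\Delta_1)\le\rho,\tag{3}$$

with $r_0,r_1,\rho\ge0$. Problem (6) of [1] is the case $\rho=0$, $r_i^2=1/k_i$.

**Normalization.** By (2), aligned sets $\mathcal K_i$ are orthogonally invariant, so an affine change of the data coordinates leaves them unchanged. We may therefore take

$$m_0=0,\quad S_0=I,\quad m_1=\mu,\quad S_1=S=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$

The instance is *regular* if $\lambda_1<\dots<\lambda_n$ and every entry $\mu_j$ is nonzero. After ordering the eigenvalues, an arbitrarily small perturbation achieves this.

Let $E$ be an orthonormal basis of a $k$-dimensional subspace $V$, and put $A=E^\top SE$ and $a=E^\top\mu$. Both $E$ and $S^{1/2}EA^{-1/2}$ have orthonormal columns. Orthogonal invariance then gives

$$F(V)=\mathcal F(A,a):=\min\ 2D_{\rm KL}\big(\mathcal N(a+A^{1/2}\delta_1,A^{1/2}\Delta_1A^{1/2})\,\|\,\mathcal N(\delta_0,\Delta_0)\big),\tag{4}$$

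where $(\delta_i,\Delta_i)$ now ranges over the leading $k$-dimensional blocks of the elements of $\mathcal K_i$. These sets of blocks are again closed under (2). In case (3), they are described by (3) in dimension $k$.

## III. RLDR: reduction to $p$ angles for aligned regions

We first record that shrinking the features and adding noise cannot help.

*Lemma 1:* For aligned regions and any square $C$ with $\|C\|\le1$,
$$\mathcal F\big(I+C^\top(A-I)C,\ C^\top a\big)\le\mathcal F(A,a).$$

*Proof:* Given in the appendix. ∎

Let the instance be regular, and put $\chi(t)=\prod_j(t-\lambda_j)$. For $0\le k<n$ and a nonzero polynomial $q$ of degree at most $k$, define

$$V_k(q)=\{v:\ q(S)v=h(S)\mu\ \text{ for some polynomial } h \text{ with }\deg h<k\}.$$

This is a rational Krylov subspace [7]. If $q$ has $k$ distinct real roots $\theta$ outside the spectrum of $S$, it is spanned by the vectors $(S-\theta I)^{-1}\mu$.

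*Lemma 2:* Let the instance be regular.

(a) $V_k(q)$ has dimension $k$. It is the orthogonal complement of the columns of
$$K=[\,w\ \ Sw\ \cdots\ S^{n-k-1}w\,],\qquad w_j=\frac{q(\lambda_j)}{\mu_j\chi'(\lambda_j)}.\tag{5}$$

(b) Suppose $Y\in\mathbb R^{n\times k}$ has rank $k$ and $YN=SYM+\mu c^\top$, where $N,M$ are symmetric and $N-M\succ0$. Then $q(t)=\det(N-tM)$ is nonzero and has only real roots, and the range of $Y$ is $V_k(q)$.

*Proof:* Given in the appendix. ∎

For $\vartheta\in[0,\pi]^p$, let $q_\vartheta(t)=\prod_{i=1}^p(t\cos\vartheta_i-\sin\vartheta_i)$.

*Theorem 3:* Let the instance be regular. For every $p$-dimensional $V$ there is a $\vartheta$ such that $F(V_p(q_\vartheta))\ge F(V)$ for all aligned regions simultaneously. In particular, for aligned regions,
$$F_p^\star=\max_{\vartheta\in[0,\pi]^p}F\big(V_p(q_\vartheta)\big).$$

*Proof:* Let $E,A,a$ belong to $V$, and put $T=S-I$. For each integer $j\ge2$, let $X_j$ minimize the coercive function

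$$\operatorname{tr}\big[(X^\top X)^j\big]+j\|X^\top TX-(A-I)\|_F^2+j\|X^\top\mu-a\|^2$$

over $\mathbb R^{n\times p}$. The value at $E$ is $p$. Hence $\|X_j\|^{2j}\le p$, and both squared residuals are at most $p/j$. Stationarity gives

$$X_j(X_j^\top X_j)^{j-1}=TX_jM_0+\mu c_0^\top$$

for some symmetric $M_0$ and some vector $c_0$.

Let $Q$ be an orthonormal basis of the row space of $X_j$, of dimension $k\le p$. Put $Y=X_jQ$ and $M=Q^\top M_0Q$. Since $X_j=YQ^\top$, multiplying on the right by $Q$ gives

$$Y\big[(Y^\top Y)^{j-1}+M\big]=SYM+\mu c_0^\top Q.$$

By Lemma 2(b), the range of $X_j$ is $V_k(q)\subseteq V_p(q)$ for some $q$ with only real roots; if $k=0$, take $q=1$. This $q$ is a multiple of some $q_{\vartheta^{(j)}}$, where angles $\pi/2$ account for any missing degree.

Pass to a subsequence with $X_j\to X$ and $\vartheta^{(j)}\to\vartheta$. The orthogonality relations of Lemma 2(a) pass to the limit. So $X=E'C$, where $E'$ is an orthonormal basis of $V_p(q_\vartheta)$ and $\|C\|\le1$. The residuals vanish at $X$, which means

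$$A=I+C^\top(E'^\top SE'-I)C,\qquad a=C^\top E'^\top\mu.$$

The construction did not involve the regions, and Lemma 1 finishes the proof. ∎

For $p=1$ this is a search over one interval, as in [1]. The dimension of the search still grows with $p$. The next section removes this growth for the regions (3).

## IV. RLDR: global solution for every $p$

*Theorem 4:* Consider (1) with the regions (3). Let $m_i,S_i,r_i^2,\rho$ be rational, of total bit length $L$. Given any $1\le p<n$ and $\varepsilon\in(0,1)$, a deterministic algorithm returns a rational basis of a $p$-dimensional subspace $V$ with
$$F(V)\ge F_p^\star-\varepsilon.$$
It uses $(L+\log(1/\varepsilon))^{O(1)}$ bit operations, with an absolute exponent. Regularity is not assumed.

### A. Structure of a maximizer

We begin by turning the inner minimum into a supremum. Let $f_0=\phi$ and, for $\nu>0$,

$$f_\nu(t)=\Big(1+\frac1\nu\Big)\log\frac{1+\nu t}{1+\nu}-\log t.$$

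For all $\nu\ge0$ we have $f_\nu(1)=0$ and $f_\nu'(t)=(t-1)/(t(1+\nu t))$. Thus $0\le f_\nu\le\phi$.

Call $\eta=(\kappa,\tau,\nu)$ *admissible* if $0<\kappa<\tau$ and

$$\nu=0\ \text{ when }\rho=0,\qquad \nu\ge\frac{\rho}{n(\lambda_n+1/\lambda_1)}\ \text{ when }\rho>0.$$

*Lemma 5:* For the regions (3), $F(V)=\sup_\eta\Phi_\eta(V)$ over admissible $\eta$, where
$$\Phi_\eta(V)=\operatorname{tr}f_\nu(A)+\kappa\,a^\top(A+\tau I)^{-1}a-\frac{r_0^2\kappa}{\tau-\kappa}-r_1^2\kappa-\frac\rho\nu.\tag{6}$$
The last term is omitted when $\rho=0$.

*Proof:* Given in the appendix. ∎

Let $G(t)=\mu^\top(S-tI)^{-1}\mu$. The next lemma is the core of the paper. It says that all roots of an optimal $q$ solve one secular equation with six coefficients. It also identifies which solutions they are, up to eight exceptions.

*Lemma 6:* Let the instance be regular and $\eta$ admissible. Over subspaces of dimension at most $p$, the function $\Phi_\eta$ has a maximizer $V_k(q)$, where $1\le k\le p$ and $q$ is monic with only real roots, that satisfies the following.

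1) There are real polynomials $R_1,R_2$ of degree at most 2 and monic real polynomials $q_{\rm in},q_{\rm ex}$ with
$$\chi\cdot(R_1G+R_2)=q\,q_{\rm in}\,q_{\rm ex},\qquad\deg q_{\rm ex}\le8.\tag{7}$$

2) Either $q_{\rm in}=1$, or there are indices $i$ and $l\ge i+3$ such that all roots of $q_{\rm in}$ lie in $[\lambda_{i+1},\lambda_{l-1}]$ and no root of $q$ lies in $(\lambda_i,\lambda_l)$.

*Proof:* Given in the appendix. ∎

### B. Parametrization by fourteen scalars

The coefficients of $R_1,R_2,q_{\rm ex}$ determine the product $q\,q_{\rm in}$. Extracting $q$ exactly could require algebraic functions of exponential degree. We extract it approximately, using the gap between the two groups of roots.

**The filter.** Fix a precision parameter $b\in\mathbb N$. Given $(i,l)$, let $c-h$ and $c+h$ be the midpoints of $[\lambda_i,\lambda_{i+1}]$ and $[\lambda_{l-1},\lambda_l]$. Following Newman's idea [9], set

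$$y(t)=\frac{(t-c)^2-h^2}{(t-c)^2+h^2},\qquad U(y)=\prod_{j=0}^b(2^{-j}+y)^{2b},\qquad s(t)=\frac{U(y(t))}{U(y(t))+U(-y(t))}.$$

A *pattern* consists of integers $1\le k\le p$, $0\le e\le8$ and $0\le g\le n+2$, together with either one of these filters or the filter $s\equiv1$. There are $O(n^4)$ patterns.

**The subspace.** Fix a pattern. Let $\omega\in\mathbb R^{6+e}$ list the coefficients of $R_1$, $R_2$ and a monic $q_{\rm ex}$ of degree $e$. Define $\Pi(\omega)$ as follows.

1) Divide the polynomial $\chi\cdot(R_1G+R_2)$ by $q_{\rm ex}$. Keep the terms of the quotient of degree less than $g$, and add $t^g$. Let $Z$ be the companion matrix of the result.

2) Put $\hat q(t)=\det\big[s(Z)(tI-Z)+I-s(Z)\big]$, with $\hat q=1$ if $g=0$.

3) Form $\hat K$ from $\hat q$ as in (5), and put $\Pi(\omega)=I-\hat K(\hat K^\top\hat K)^{-1}\hat K^\top$.

We allow every $\omega$ for which the matrix inverses in these steps exist. For such $\omega$, the matrix $\Pi(\omega)$ is the orthogonal projector onto a $k$-dimensional subspace $V(\omega)$.

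*Lemma 7:* There is an absolute polynomial $B$ with the following property. Let $(S,\mu)$ be regular and rational of bit length $L'$, and let $b\ge B(L')$. If $\Pi$ projects onto a subspace supplied by Lemma 6, then some pattern and some allowed $\omega$ satisfy $\|\Pi(\omega)-\Pi\|\le2^{B(L')-b}$.

*Proof:* Given in the appendix. ∎

### C. The algorithm

The search over $(\omega,\eta)$ relies on the following known result.

*Theorem 8 ([10, Ch. 13]):* Fix the number of real variables. Consider a system of polynomial equations and strict or weak inequalities with rational coefficients, written densely. In polynomial time one can decide whether it has a solution and, if so, compute a real algebraic solution in a univariate representation of polynomial size. The sign of any further polynomial with rational coefficients at that solution can also be found in polynomial time.

**Algorithm 1** Global RLDR for the regions (3)

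1. Replace the input by a nearby regular rational instance.
2. For every pattern, compute $\Pi(\omega)$ as a rational function of $\omega$.
3. In $\Phi_\eta(V(\omega))$, replace the logarithms by piecewise polynomials.
4. Maximize over patterns, pieces and $(\omega,\eta)$, using bisection and Theorem 8.
5. Round a basis of the best $V(\omega)$, extend it to $p$ vectors, and return to the original coordinates.

*Proof of Theorem 4:* Write "poly" for a polynomial in $L+\log(1/\varepsilon)$, and note that $n\le L$.

*Step 1.* For the regions (3), formula (4) reads

$$\mathcal F(A,a)=\min_{\Delta_1}\big[\operatorname{tr}(A\Delta_1)-\log\det A-\log\det\Delta_1-k\big]+\min_{\delta_0,\delta_1}\|a+A^{1/2}\delta_1-\delta_0\|^2.\tag{8}$$

Here $\|\Delta_1\|\le2(1+\rho)$, because $\phi(t)\ge t/2-1$. Also $\|A\|$, $\|A^{-1}\|$, $\|a\|$ and $r_i$ are at most $2^{L^{O(1)}}$. So $\mathcal F$ is bounded by $2^{L^{O(1)}}$ and is Lipschitz with such a constant. The same then holds for $F$, as a function of the projector onto $V$ and of the nominal parameters near their given values.

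Whitening and symmetric diagonalization can be carried out in polynomial time with residual $2^{-\rm poly}$. Do this with a rational change of coordinates, discard the residual, and perturb the result to be regular. We obtain a rational instance of length $L'={\rm poly}$ whose objective differs from the original by at most $\varepsilon$ on every subspace. From now on $F$ refers to this instance. Choose $b={\rm poly}$ so that the error in Lemma 7 changes $F$ by at most $\varepsilon$.

*Step 2.* The construction of $\Pi(\omega)$ has a bounded number of stages. Each stage is a polynomial division, a matrix polynomial, a product, a determinant or an inverse, of polynomial size and degree. There are at most 14 variables. Hence all numerators and denominators have polynomial degree and length, and they can be expanded in polynomial time.

*Step 3.* Since $f_\nu(1)=0$, we may evaluate (6) with $\hat A=\Pi S\Pi+I-\Pi$ and $\Pi\mu$ in place of $A$ and $a$. The result is rational in $(\omega,\eta)$, except for

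$$\log\det\hat A\qquad\text{and}\qquad\log\det\frac{I+\nu\hat A}{1+\nu}.$$

The second logarithm is absent when $\rho=0$. Both determinants lie in $[2^{-\rm poly},2^{\rm poly}]$. By admissibility, the coefficients of the logarithms are at most $2^{\rm poly}$ in modulus.

Enumerate the intervals $[2^j,2^{j+1}]$ that may contain the determinants. On each, the Taylor series of $\log$ about the midpoint converges with ratio $1/3$, so we may truncate it at polynomial degree and round its coefficients. This gives polynomially many rational functions of at most 17 variables. Each is within $\varepsilon$ of $\Phi_\eta(V(\omega))$ on an explicit semialgebraic domain, and together the domains cover all allowed $\omega$ and admissible $\eta$.

*Step 4.* By Lemma 5, some $\eta$ satisfies $\max_{\dim V\le p}\Phi_\eta(V)\ge F_p^\star-\varepsilon$. The maximizer from Lemma 6 therefore has $F\ge F_p^\star-\varepsilon$. Lemma 7 gives a pattern and an $\omega$ with $F(V(\omega))\ge F_p^\star-2\varepsilon$. A second use of Lemma 5 gives $\eta'$ with $\Phi_{\eta'}(V(\omega))\ge F_p^\star-3\varepsilon$.

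So one of the rational functions reaches $F_p^\star-4\varepsilon$. Polynomially many bisection steps, each using Theorem 8, find a point where one of them is at least $F_p^\star-5\varepsilon$. At that point,

$$F(V(\omega))\ge\Phi_\eta(V(\omega))\ge F_p^\star-6\varepsilon.$$

*Step 5.* Sign determinations give the entries of $\Pi(\omega)$ to polynomially many bits. Select $k$ columns by pivoted Gram–Schmidt. For an exact projector every pivot has norm at least $n^{-1/2}$, so polynomial precision gives a rational basis at a further loss of at most $\varepsilon$. Extending the basis does not decrease $F$.

Including step 1, the total loss is at most $9\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/9$ proves the theorem. ∎

**Sensor selection.** Problem (1) is the relaxation that [1], [2] solve greedily before rounding to a set of $p$ sensors. Every such set is feasible for (1). For the regions (3), Theorem 4 therefore also gives an upper bound on the worst-case KL distance of every selection, which the greedy solution does not provide.

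## V. RLDR: general convex regions

We now drop the alignment assumption. Let $\mathcal D$ be a nonempty compact convex set, and let the parameters vary independently subject to

$$\tilde m_1-\tilde m_0\in\mathcal D,\qquad0\prec\underline S_i\preceq\tilde S_i\preceq\overline S_i,\quad i=0,1.\tag{9}$$

The model of [1] has $\underline S_i=\overline S_i$, with $\mathcal D$ the difference of its two ellipsoids.

### A. Solution for the case $p=1$

Write $[c]_i=c\,\overline S_i$ for $c\ge0$ and $[c]_i=c\,\underline S_i$ for $c<0$. For $t>0$, define

$$Q(t,\gamma)=[\gamma-\log t]_0+[t-1]_1,\qquad\gamma(t)=\min\{\gamma:\ dd^\top\preceq Q(t,\gamma)\text{ for some }d\in\mathcal D\}.$$

On each of the half-lines $\gamma\ge\log t$ and $\gamma\le\log t$, a Schur complement turns the matrix constraint into a linear matrix inequality in $(\gamma,d)$. So two convex programs compute $\gamma(t)$. Let $t_-=\lambda_{\min}(\overline S_1^{-1}\underline S_0)$ and $t_+=\lambda_{\max}(\underline S_1^{-1}\overline S_0)$.

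*Theorem 9:* For the regions (9),
$$F_1^\star=\max_{t_-\le t\le t_+}\gamma(t).$$
A geometric grid of at most $1+\varepsilon^{-1}\log(t_+/t_-)$ points attains this maximum to within $\varepsilon$. For $t\in[t_-,t_+]$ and any $\gamma<\gamma(t)$, a line with $F>\gamma$ is obtained from an eigenvector of $Q(t,\gamma)$ or from one convex separation problem.

*Proof:* Fix $v\ne0$ and let $g(v)=\min_{d\in\mathcal D}(d^\top v)^2$. The variances $s_i=v^\top\tilde S_iv$ range over a rectangle, on which $s_0/s_1\in[t_-,t_+]$. We have $\phi(x)=\max_{t>0}[\log t+(1-t)x]$, attained at $t=1/x$. Hence

$$F(\mathbb Rv)=\min_{s_0,s_1}\ \max_{t_-\le t\le t_+}\Big[\log t+\frac{g(v)+(1-t)s_1}{s_0}\Big].$$

The bracket is continuous, concave in $t$ and quasiconvex in $(s_0,s_1)$, and both domains are compact and convex. Sion's theorem [11] therefore allows us to exchange the minimum and the maximum. Let $\gamma_v(t)$ be the minimum of the bracket over $(s_0,s_1)$. Clearing the denominator shows that

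$$\gamma_v(t)\le\gamma\iff g(v)\le v^\top Q(t,\gamma)v.\tag{10}$$

Write $Q=Q(t,\gamma)$. If $dd^\top\preceq Q$ for some $d\in\mathcal D$, the inequalities in (10) hold for every $v$. Suppose there is no such $d$. If $Q$ has a negative eigenvalue, its eigenvector violates them. Otherwise $\mathcal D$ is disjoint from the compact convex set

$$\{d:dd^\top\preceq Q\}=\{Q^{1/2}u:\|u\|\le1\}.$$

A strictly separating normal $v$ then satisfies $\min_{\mathcal D}d^\top v>(v^\top Qv)^{1/2}$, and again violates them. This proves $\gamma(t)=\max_v\gamma_v(t)$, and with it the first and last claims.

Finally, if $te^{-\varepsilon}\le t'\le t$, the bracket at $t'$ is at least the bracket at $t$ minus $\varepsilon$. So the grid $t_-e^{j\varepsilon}$, $j=0,1,\dots$, suffices. ∎

### B. Hardness for the case $p=2$

*Theorem 10:* It is NP-hard to find a plane $V$ with $F(V)\ge F_2^\star-1/8$. This holds even when $H_0$ is $\mathcal N(0,I)$, the covariance $S_1$ is known, $\tilde m_1$ ranges over a simplex given by its vertices, and all data are integers bounded by a polynomial in $n$.

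*Proof:* Given in the appendix. ∎

## VI. Conclusion

The RLDR problem of [1] can be solved globally in polynomial time for every target dimension, even when the covariance under $H_1$ drifts in a KL ball. For one feature, the aligned ellipsoids can instead be replaced by arbitrary compact convex sets. Unless P = NP, no polynomial-time algorithm covers both extensions at once.

Algorithm 1 has a large exponent, and we make no claim about its practical speed. When both covariances drift in aligned regions, Theorem 3 reduces the search but gives no polynomial bound for growing $p$. That case remains open.

## Appendix

**Proof of Lemma 1.** Take a minimizing pair of distributions in (4). Pass both through the channel $y\mapsto C^\top y+z$, where $z\sim\mathcal N(0,I-C^\top C)$ is independent noise. Under $H_0$, the pair $(\delta_0,\Delta_0)$ is transformed by (2).

Put $A'=I+C^\top(A-I)C\succ0$ and $D=A^{1/2}CA'^{-1/2}$. Since $C^\top AC\preceq A'$, we have $\|D\|\le1$. Under $H_1$, the output has mean $C^\top a+A'^{1/2}D^\top\delta_1$ and covariance

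$$A'^{1/2}\big(I+D^\top(\Delta_1-I)D\big)A'^{1/2}.$$

So the output pair is feasible for $\mathcal F(A',C^\top a)$, and data processing gives the claim.

**Proof of Lemma 2.** (a) Given $v$, let $h$ be the polynomial of degree less than $n$ with $h(\lambda_j)=q(\lambda_j)v_j/\mu_j$. Then $v\in V_k(q)$ exactly when $\deg h<k$. By partial fractions,

$$v^\top S^iw=\sum_j\frac{\lambda_j^ih(\lambda_j)}{\chi'(\lambda_j)}$$

is the coefficient of $t^{-i-1}$ in the expansion of $h/\chi$ at infinity. These coefficients vanish for all $i<n-k$ exactly when $\deg h<k$.

A linear dependence among the columns of $K$ would give a nonzero polynomial $h_1$, of degree less than $n-k$, such that $qh_1$ vanishes at all $n$ eigenvalues. This is impossible, because $\deg(qh_1)<n$. Hence $\dim V_k(q)=k$.

(b) Since $N-M\succ0$, a single congruence brings $N-tM$ to the form

$$\operatorname{diag}\big(1-(t-1)\beta_1,\ \dots,\ 1-(t-1)\beta_k\big),\qquad\beta_i\in\mathbb R.\tag{11}$$

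So $q$ is nonzero and has only real roots. The $j$th row of $Y$ satisfies $Y_j(N-\lambda_jM)=\mu_jc^\top$, and therefore

$$q(\lambda_j)Y_j=\mu_j\,c^\top\operatorname{adj}(N-\lambda_jM).$$

The entries of $\operatorname{adj}(N-tM)$ have degree less than $k$. Thus every column of $Y$ lies in $V_k(q)$, and the dimensions agree.

**Proof of Lemma 5.** We dualize the two terms of (8) separately. For $\rho=0$, the first term is $\operatorname{tr}\phi(A)$. For $\rho>0$, it is a convex program that is strictly feasible at $\Delta_1=I$. With multiplier $1/\nu$, its Lagrangian is minimized at $\Delta_1=(1+\nu)(I+\nu A)^{-1}$. Strong duality gives the value

$$\sup_{\nu>0}\big[\operatorname{tr}f_\nu(A)-\rho/\nu\big],$$

where the zero multiplier corresponds to $\nu\to\infty$. This value is nonnegative, while $\operatorname{tr}f_\nu(A)\le\operatorname{tr}\phi(A)\le n(\lambda_n+1/\lambda_1)$. Inadmissible values of $\nu$ give negative numbers and may be dropped.

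For the second term, write $\|z\|^2=\max_y(2y^\top z-\|y\|^2)$. The function is affine in $(\delta_0,\delta_1)$, which ranges over a compact convex set, and concave in $y$. Exchanging the minimum and the maximum gives

$$\max_y\big[2y^\top a-\|y\|^2-2r_0\|y\|-2r_1\|A^{1/2}y\|\big].$$

Apply $2rs=\inf_{u>0}(us^2+r^2/u)$ to the last two terms, and maximize over $y$. We get

$$\sup_{u_0,u_1>0}\Big[a^\top\big((1+u_0)I+u_1A\big)^{-1}a-\frac{r_0^2}{u_0}-\frac{r_1^2}{u_1}\Big].$$

The substitution $\kappa=1/u_1$, $\tau=(1+u_0)/u_1$ gives (6).

**Proof of Lemma 6.** Write $f=f_\nu$. Choose a maximizer $V$ of least dimension $k$, with orthonormal basis $E$. Some $\lambda_j$ differs from 1, and its eigenline is better than the zero subspace. Hence $k\ge1$.

*First-order conditions.* For an arbitrary basis with Gram matrix $\Gamma=E^\top E$, the objective is, up to a constant,

$$\operatorname{tr}f(\Gamma^{-1}A)+\kappa\,a^\top(A+\tau\Gamma)^{-1}a.$$

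At $\Gamma=I$ its differential is

$$\operatorname{tr}(M\,dA)-\operatorname{tr}(N\,d\Gamma)+2\kappa\,x^\top da,\tag{12}$$

where

$$x=(A+\tau I)^{-1}a,\qquad M=f'(A)-\kappa xx^\top,\qquad N=Af'(A)+\kappa\tau xx^\top.$$

Stationarity in $E$ gives

$$EN=SEM+\kappa\mu x^\top.\tag{13}$$

We will also use

$$N-tM=(A-tI)f'(A)+\kappa(t+\tau)xx^\top.\tag{14}$$

At $t=1$, both terms of (14) are positive semidefinite. A null vector $\xi\ne0$ would satisfy $A\xi=\xi$ and $a^\top\xi=0$. Removing the direction $E\xi$ from $V$ would then leave $\Phi_\eta$ unchanged, contrary to the choice of $k$. So $N-M\succ0$. By Lemma 2(b), $V=V_k(q)$, where $q$ is the monic multiple of $\det(N-tM)$.

*The roots of $q$ are simple.* Let $(N-\theta M)\xi=0$ with $\xi\ne0$. Put $y=M\xi$ and $\sigma=-\kappa x^\top\xi$. Since $N-M\succ0$, we have $y\ne0$. Equation (13) gives

$$(S-\theta I)Ey=\sigma\mu,\qquad(A-\theta I)y=\sigma a.\tag{15}$$

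By regularity, the vectors $v$ with $(S-\theta I)v\in\mathbb R\mu$ form a line. If $\theta$ is not an eigenvalue of $S$, this line is spanned by $(S-\theta I)^{-1}\mu$, and $\sigma\neq0$. If $\theta=\lambda_j$, it is the $j$th coordinate axis, and $\sigma=0$. Thus $N-\theta M$ has nullity one, and (11) shows that $\theta$ is a simple root.

Similarly, if $M\xi=0$ with $\xi\ne0$, then (13) gives $0\ne EN\xi\in\mathbb R\mu$. So $M$ has nullity at most one, and $\deg q\ge k-1$ by (11). We also see that $\mu\in V$ whenever $M$ is singular.

*The secular equation.* Suppose first that $A\xi_0=\xi_0$ for some $\xi_0\ne0$. Then $x^\top\xi_0\ne0$, because $N-M\succ0$. Multiplying $(N-\theta M)\xi=0$ by $\xi_0^\top$ and using (14) gives $(\theta+\tau)\sigma=0$. Every root of $q$ is therefore $-\tau$ or an eigenvalue of $S$. In this case take $R_1=0$ and $R_2(t)=t+\tau$.

Suppose now that 1 is not an eigenvalue of $A$. Put

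$$R_1(t)=t(1+\nu t),\qquad R_0(t)=(t-1)(t+\tau),\qquad\psi(t)=\frac{R_1(t)}{R_0(t)}=\frac1{(t+\tau)f'(t)}.$$

From $y=f'(A)\xi+\sigma x$ we get $\xi=f'(A)^{-1}(y-\sigma x)$. Substituting this into $x^\top\xi=-\sigma/\kappa$ gives

$$a^\top\psi(A)y=\sigma c_1,\qquad c_1=x^\top f'(A)^{-1}x-1/\kappa.\tag{16}$$

The constant $c_1$ does not depend on $\theta$.

If $\sigma=0$, then $\theta=\lambda_j$, $Ay=\theta y$, and $Ey$ lies on the $j$th axis. The left side of (16) would be $\psi(\theta)\mu^\top Ey\ne0$, which is impossible. We may therefore scale $\xi$ so that $\sigma=1$. Then (15) gives $a^\top y=G(\theta)$.

The polynomial

$$\Omega(z,t)=\frac{R_1(z)R_0(t)-R_1(t)R_0(z)}{z-t}$$

has degree at most one in $t$, and

$$R_0(\theta)\psi(A)=R_1(\theta)I+R_0(A)^{-1}\Omega(A,\theta)(A-\theta I).$$

Multiply by $a^\top$ on the left and by $y$ on the right, and use (15) and (16). The result is $R_1(\theta)G(\theta)+R_2(\theta)=0$, where

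$$R_2(t)=a^\top R_0(A)^{-1}\Omega(A,t)\,a-c_1R_0(t).$$

This polynomial has degree at most 2 and is the same for every root $\theta$.

In both cases, $q$ divides $P=\chi\cdot(R_1G+R_2)$, and $\deg P\le n+2$. In the first case, $P=(t+\tau)\chi$. In the second, the values $P(\lambda_j)=-R_1(\lambda_j)\mu_j^2\chi'(\lambda_j)$ alternate in sign. Either way, $P$ is nonzero and has a root in every interval $[\lambda_j,\lambda_{j+1})$. Rescale $R_1$ and $R_2$ so that $P$ is monic.

If $n-k\le5$, take $q_{\rm in}=1$. Then $\deg(P/q)\le n+2-(k-1)\le8$, and we are done. Assume from now on that $n-k\ge6$.

*Second-order conditions.* Let $W=V+SV+\mathbb R\mu$. If $M$ is invertible, (13) gives $SV\subseteq V+\mathbb R\mu$. If $M$ is singular, then $\mu\in V$, and (13) shows that $S$ maps a hyperplane of $V$ into $V$. In both cases $W=V+\mathbb Rv_0$ for some vector $v_0$. Hence $W+SW=W+\mathbb RSv_0$ has dimension at most $k+2$.

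Take a unit vector $z\perp W$ and any $\xi\in\mathbb R^k$, and put $\zeta=z^\top Sz$. Replacing $E$ by $E+uz\xi^\top$ changes $(\Gamma,A,a)$ to

$$(I+u^2\xi\xi^\top,\ A+u^2\zeta\xi\xi^\top,\ a).$$

By (12), the objective changes by $-u^2\xi^\top(N-\zeta M)\xi+O(u^4)$. Maximality forces $N-\zeta M\succeq0$.

As $z$ varies, $\zeta$ fills an interval $[\zeta_-,\zeta_+]$, whose endpoints are the extreme eigenvalues of the compression $S'$ of $S$ to $W^\perp$. Each diagonal entry of (11) is an affine function, not identically zero, that is nonnegative on this interval. So $q$ has no root in $(\zeta_-,\zeta_+)$.

*Counting roots.* If $z\perp W+SW$, then both $z$ and $Sz$ lie in $W^\perp$. Therefore

$$z^\top(S-\zeta_-I)(S-\zeta_+I)z=z^\top(S'-\zeta_-I)(S'-\zeta_+I)z\le0.$$

These vectors form a space of dimension at least $n-k-2$. By the Courant–Fischer theorem, $[\zeta_-,\zeta_+]$ contains consecutive eigenvalues $\lambda_i,\dots,\lambda_l$ with $l=i+n-k-3$. In particular, $q$ has no root in $(\lambda_i,\lambda_l)$.

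Choose one root of $P$ in each $[\lambda_j,\lambda_{j+1})$ for $i+1\le j\le l-2$. Let $q_{\rm in}$ be the monic polynomial with these $n-k-5$ roots. It is coprime to $q$, so $q\,q_{\rm in}$ divides $P$. The quotient $q_{\rm ex}$ has degree at most $(n+2)-(k-1)-(n-k-5)=8$.

**Proof of Lemma 7.** Choose the pattern and $\omega$ from (7), with $g=\deg(q\,q_{\rm in})$. Then $Z$ is the companion matrix of $q\,q_{\rm in}$. If $q_{\rm in}=1$, the filter $s\equiv1$ gives $\hat q=q$ and $\Pi(\omega)=\Pi$. Otherwise use the filter of the pair $(i,l)$. In this proof, "poly" means a polynomial in $L'$ alone.

Let $y\in[2^{-b},1]$. Every ratio $|2^{-j}-y|/(2^{-j}+y)$ is at most 1, and one of them is at most $1/3$. So $U(-y)/U(y)\le9^{-b}$. The eigenvalues are at most $2^{\rm poly}$ and their gaps are at least $2^{-\rm poly}$. Hence, for $b\ge{\rm poly}$, we have $y(t)\le-2^{-b}$ on $[\lambda_{i+1},\lambda_{l-1}]$ and $y(t)\ge2^{-b}$ outside $(\lambda_i,\lambda_l)$. It follows that $0\le s\le9^{-b}$ at the roots of $q_{\rm in}$, and $1-9^{-b}\le s\le1$ at the roots of $q$.

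Now

$$\hat q(t)=\prod_\theta\big[s(\theta)(t-\theta)+1-s(\theta)\big],$$

where $\theta$ runs over the roots of $q\,q_{\rm in}$. Compare each factor with $t-\theta$ for a root of $q$, and with 1 for a root of $q_{\rm in}$. The difference is at most $9^{-b}(1+|t-\theta|)$, and both quantities are at most $1+|t-\theta|$ in modulus. Let $\operatorname{Mah}(q)=\prod_{q(\theta)=0}\max(1,|\theta|)$ be the Mahler measure of $q$. Telescoping the product gives

$$|\hat q(\lambda_j)-q(\lambda_j)|\le(n+2)(2+\lambda_n)^{n+2}\,9^{-b}\operatorname{Mah}(q).$$

Thus $\|\hat K-K\|\le2^{\rm poly}\,9^{-b}\operatorname{Mah}(q)$.

It remains to bound the smallest singular value of $K$ from below. Let $h$ be a polynomial of degree less than $n-k$ with a unit coefficient vector. The Mahler measure is multiplicative. For degree at most $n$, it lies between $2^{-n}$ times the Euclidean norm of the coefficients and that norm. So the coefficient vector of $qh$ has norm at least $2^{-n}\operatorname{Mah}(q)$.

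The matrix $K$ sends the coefficients of $h$ to the vector with entries $(qh)(\lambda_j)/(\mu_j\chi'(\lambda_j))$. This vector is the image of the coefficients of $qh$ under an invertible rational $n\times n$ matrix of polynomial bit length. Hence $\sigma_{\min}(K)\ge2^{-\rm poly}\operatorname{Mah}(q)$, and

$$\|\hat K-K\|/\sigma_{\min}(K)\le2^{\rm poly}\,9^{-b}.$$

For $b\ge{\rm poly}$ this ratio is below $1/2$. Then $\hat K$ has full column rank, and the projectors onto the ranges of $\hat K$ and $K$ differ by at most this ratio.

**Proof of Theorem 10.** We reduce from the independent set problem. Let a graph have $N$ vertices and adjacency matrix $A_{\rm gr}$, and let $2\le k\le N$. We use the standard encoding

$$W=\mathbf 1\mathbf 1^\top-(k-1)(I+A_{\rm gr}),\qquad\|W\|\le N^2.$$

The normalized indicator $u^\star$ of an independent set of size $k$ satisfies $u^{\star\top}Wu^\star=1$. The Motzkin–Straus theorem [12] states that $u^\top(I+A_{\rm gr})u\ge(\mathbf 1^\top u)^2/\alpha$ for all $u\ge0$, where $\alpha$ is the independence number. So $\alpha<k$ implies $u^\top Wu\le0$ for all $u\ge0$.

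Put $c=N^2+2$, $\beta=1/(8N^3)$, $h=8c^2/\beta$ and $\Lambda=7ch^2$. Work in $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$, and identify $\mathbb R^N$ with $e_0^\perp$. Let

$$S_1=\operatorname{diag}(\Lambda,\ cI+W),\qquad\mathcal D=\operatorname{conv}\{ce_0,he_1,\dots,he_N\}.$$

Then $2I\preceq cI+W\preceq2cI$. For a plane $V$ with projector $\Pi$,

$$F(V)=\phi(a_1)+\phi(a_2)+\xi,\qquad\xi=\min_{d\in\mathcal D}\|\Pi d\|^2\le c^2,$$

where $a_1\ge a_2\ge2$ are the eigenvalues of the compression of $S_1$ to $V$. On $[2,\infty)$, the slope of $\phi$ lies in $[1/2,1]$. Put $F_0=\phi(\Lambda)+\phi(c)+c^2$.

*Case $\alpha\ge k$.* Let $u$ be the normalization of $u^\star+\beta\mathbf 1$. Then every $u_j\ge\beta/2$, and $\|u-u^\star\|\le2\beta\sqrt N$, which gives $u^\top Wu\ge1/2$. For $V=\operatorname{span}\{e_0,u\}$ we have $a_1=\Lambda$, $a_2\ge c+1/2$, and

$$\xi\ge\min_t\big[t^2c^2+(1-t)^2(4c^2)^2\big]=\frac{c^2}{1+1/(16c^2)}\ge c^2-\frac1{16}.$$

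Hence $F_2^\star\ge F_0+3/16$.

*Case $\alpha<k$.* Suppose that $F(V)>F_0$. Choose an orthonormal basis $u,z$ of $V$ with $u\perp e_0$. Then $a_1\le\Lambda$ and $a_2\le c+u^\top Wu\le2c$. The three numbers

$$\phi(a_1)-\phi(\Lambda),\qquad\xi-c^2,\qquad\phi(a_2)-\phi(c)$$

have a positive sum. The first two are nonpositive, and the third is at most $c$. It follows that

$$u^\top Wu>0,\qquad\xi\ge c^2-c\ge1,\qquad a_1\ge\Lambda-2c.$$

Let $s$ be the norm of the component of $z$ orthogonal to $e_0$. Taking the trace gives $a_1\le\Lambda(1-s^2)+4c$. So $\Lambda s^2\le6c$, and $s<1/h$.

Normalize the point of $\Pi\mathcal D$ nearest to the origin. This gives a unit vector $v\in V$ with $v^\top d\ge\sqrt\xi\ge1$ on $\mathcal D$, so $v_j\ge1/h$ for $j\ge1$. Write $v=c'z+c''u$. Since $|c'z_j|\le s<1/h$, we get $c''u_j>0$ for all $j\ge1$. Thus $u$ or $-u$ is nonnegative, which contradicts $u^\top Wu>0$. Hence $F_2^\star\le F_0$.

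A plane within $1/8$ of optimal therefore has $F\ge F_0+1/16$ in the first case and $F\le F_0$ in the second. Evaluating $F$ to constant accuracy requires only a convex quadratic program and a $2\times2$ matrix, so the two cases can be told apart in polynomial time.
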